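# A Square-Root Law for Tail-Optimal Scheduling in Tandem Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive as a Poisson process and pass through $m$ single-server stations in series, each at load $\rho$. Their sizes at the stations are i.i.d. and light-tailed, with mean 1 and variance $\sigma^2>0$, and all $m$ sizes are known on arrival. With exponential sizes, First-Come First-Served (FCFS) gives response times of about $m/(1-\rho)$. We show that at high load, size-based scheduling replaces $m$ by $\sqrt m$.

In the limit $\rho\to1$ followed by $m\to\infty$, we determine exactly which response time tails online policies can achieve. Measure time in units of $\sigma\sqrt m/(1-\rho)$ and fix $p>1$. A target distribution $X\in L^p$ can be met with vanishing $L^p$ error if and only if $\mathbf E[X|Z|]\ge 1/2$, where $Z$ is standard normal and $X$ is coupled to increase with $|Z|$. In this limit, the optimal root-mean-square response time is $\sigma\sqrt m/(2(1-\rho))$.

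For every $\rho<1$ and $m\ge2$, we give a nonpreemptive online policy whose response time has an exponential tail at scale $m\log^5m+\sqrt m/(1-\rho)$. Under every policy, the $L^p$ norm of response time is $\Omega(m+\sqrt m/(1-\rho))$. If a job's size at a station is revealed only when it gets there, that norm is $\Omega(m/((1-\rho)\log m))$.

## 1. Introduction, background, and key ideas

A latency target usually covers a request's whole trip through a system, and that trip usually has many stages. We study the basic model of such a system, a *line* of $m$ equally loaded stations in series. Our concern is the tail $\mathbf P[T>t]$ of the end-to-end response time $T$, over the whole range of $t$.

### 1.1 Background on tails at one station and at many

For one station with light-tailed sizes, FCFS has the optimal decay rate, and knowing sizes improves the asymptotic tail by a constant factor. Nudge [4] gave the first such improvement. Yu and Scully [16] found the best tail constant. Their policy, Boost, shifts each job's arrival time by an amount that depends on its size. Later work treats unknown sizes [5], coarser information [3], and parallel servers [9, 15]. In all of these models a job has one stage of service.

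For networks, Stolyar [13] identified a policy with the optimal decay rate of end-to-end delay. But the decay rate does not say where the tail begins. In a line with exponential sizes of mean 1, FCFS makes $T$ a sum of $m$ independent exponentials of rate $1-\rho$ [10]. The decay rate is that of a single station, yet a typical job takes about $m/(1-\rho)$. So we ask:

> *When sizes are known, which response time tails can a long line achieve?*

### 1.2 Obstacle: every station needs its own backlog

A station can idle only a fraction $1-\rho$ of the time. Its outstanding work must therefore fluctuate by order $1/(1-\rho)$, and different stations fluctuate differently. If each backlog waits in front of its own station, jobs pay for all $m$ of them.

Running Boost, or any other size-based rule, separately at each station barely helps. Such policies improve on the order $m/(1-\rho)$ by at most a factor $\log m$ in $L^p$ norm, for $p>1$ (Appendix A).

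### 1.3 Workload balancing and flow shops: two precedents

Harrison and Wein [6] and Wein [14] used Brownian models of networks with finitely many job classes. They observed that the mix of waiting jobs can absorb an imbalance between stations' workloads. We use the same principle.

Bárány [1] and Sevast'janov [12] used vector balancing to finish a known batch of jobs quickly in a flow shop. Inserting delays at successively finer scales goes back to Leighton, Maggs, and Rao [8]. A recent flow-shop approximation algorithm [17] shifts blocks of consecutive operations at geometrically decreasing scales, as we do in Section 5.

To our knowledge, neither line of work determines how optimal steady-state response time grows with $m$.

### 1.4 Our answer: a square-root law

Let $X=(1-\rho)T/(\sigma\sqrt m)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. As $\rho\to1$ and then $m\to\infty$, the tails that online policies can achieve, in the $L^p$ sense of Section 2.1, are exactly those with

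$$\int_0^\infty \varphi\Big(\Phi^{-1}\big(\tfrac12\mathbf P[X>x]\big)\Big)\,dx\ \ge\ \frac14 .\tag{1}$$

This one inequality describes the entire tradeoff between quantiles. For example, the smallest achievable common deadline is $\sigma\sqrt{\pi m/8}\,/(1-\rho)$.

### 1.5 Key idea: one waiting job stores work for every station

Here is the intuition. Suppose a job with sizes $S^1,\dots,S^m$ waits a total of $U_k$ before station $k$. By Little's law, the line holds about $\mathbf E[S^kU_k]$ work for station $k$. Making $U_k$ correlated with $S^k$ changes that amount.

To change $m$ backlogs by amounts $v_1,\dots,v_m$, we let the wait depend on $\sum_kv_k(S^k-1)$. This is a boost in the sense of Yu and Scully, with coefficients set by feedback. Its terms are independent, so its magnitude is of order $\|v\|_2$. Waiting for each backlog separately costs $\|v\|_1$.

A job waiting in front of station $K$ stores work for stations $K,\dots,m$. It is most useful at the $K$ that maximizes $\sum_{k\ge K}v_k(S^k-1)$. This is the maximum of a random walk, which is asymptotically half-normal. That is the source of the Gaussian terms in (1).

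### 1.6 Technical challenge: from stored work to a schedule

Little's law concerns averages, but a schedule must keep every station from being overloaded in every interval. We achieve this with timetables that are checked as jobs enter. At moderate load, backlogs change substantially while a job waits, so corrections are needed at many scales. For the converse, we must also rule out clever uses of idleness. We do so by assigning each station a price that is bounded below.

### 1.7 Contributions

- (Section 2) We define *timetable policies*, which are randomized, online, and nonpreemptive.
- (Section 3) We show that, in the iterated limit, they achieve every $L^p$ target satisfying (1).
- (Section 4) We show that online policies achieve no other $L^p$ target.
- (Section 5) For all $m\ge2$, $\rho<1$, and $p>1$, we determine the optimal $L^p$ norm of response time within a factor $O(\log^5m)$. The factor is constant when $1-\rho\le1/(\sqrt m\log^5m)$.
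- (Appendix A) We show that advance knowledge of downstream sizes is necessary for the square-root law.

## 2. System model and timetable policies

Jobs arrive as a Poisson process of rate $\rho<1$ and visit unit-speed stations $1,\dots,m$ in order, where $m\ge2$. Buffers are unlimited. Job $j$ has size $S_j^k$ at station $k$. All sizes are independent copies of a variable $S\ge0$ with

$$\mathbf E[S]=1,\qquad \operatorname{Var}(S)=\sigma^2>0,\qquad \mathbf E[e^{\theta_0S}]<\infty\ \text{ for some }\theta_0\in(0,1].$$

Write $\varepsilon=1-\rho$, $\mu=\sigma^2/2$, and $\mathbf S=(S^1,\dots,S^m)$. The positive constants $c,C$ depend only on the law of $S$ and may change between uses. Fix $p\in(1,\infty)$ and let $q=p/(p-1)$.

### 2.1 Policies and achievable tails

A *policy* $\pi$ is a schedule that is jointly stationary with the input. It may preempt, idle, and randomize. It is *online* if the history up to each arrival is independent of later arrivals and their sizes. An online policy may use all $m$ sizes of any job that has arrived.

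Let $T_\pi$ be the response time of a typical job, and let $X_\pi=\varepsilon T_\pi/(\sigma\sqrt m)$. For nonnegative $X'$ and $X$, and standard normal $Z$, define

$$\operatorname{exc}(X',X)=\min\|(X'-X)^+\|_p,\qquad \Gamma(X)=\max\mathbf E[X|Z|].$$

Both extrema are over couplings, and the quantile coupling attains both. Since $\mathbf E[|Z|;|Z|>z]=2\varphi(z)$, inequality (1) says $\Gamma(X)\ge1/2$.

We say a statement holds *eventually* if, for every sufficiently large $m$, it holds for all $\rho$ sufficiently close to 1.

**Definition.** A nonnegative $X\in L^p$ is *achievable* if, for each $\delta>0$, there is eventually an online policy with $\operatorname{exc}(X_\pi,X)\le\delta$.

Measuring error in $L^p$ means that a policy is charged for giving a few jobs enormous delays.

### 2.2 Three tools

The first tool is Bernstein's inequality.

**Lemma 2.1.** *Let $Y_j$ be adapted to a filtration $(\mathcal F_j)$, with $0\le Y_j\le\chi_jS_j$. Here $\chi_j\sim\mathrm{Bernoulli}(\lambda)$ and $S_j\sim S$ are independent of each other and of $\mathcal F_{j-1}$. Put $\xi_j=Y_j-\mathbf E[Y_j\mid\mathcal F_{j-1}]$. Then*

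$$\mathbf E[e^{\theta\xi_j}\mid\mathcal F_{j-1}]\le e^{C\lambda\theta^2}\qquad(|\theta|\le\theta_0/2).$$

*Hence there is a constant $A\ge1$ such that, for any fixed set of at most $n$ indices and $0<g\le\theta_0^2\lambda n/4$,*

$$\mathbf P\Big[\big|\textstyle\sum_j\xi_j\big|>A\sqrt{\lambda ng}\Big]\le2e^{-g}.$$

*Proof.* Apply $e^x\le1+x+x^2e^{|x|}/2$ to $x=\theta Y_j$. Then use Chernoff's bound with $\theta=\pm\sqrt{g/(\lambda n)}$. ∎

The second tool is the *reference workload* with slack $\eta\in(0,1]$:

$$W^k(t)=\big(W^k(t-1)+S_t^k-1-\eta\big)^+ .$$

We start it either at 0 or in stationarity, independently across $k$. For $s\le t$,

$$\sum_{s<j\le t}(S_j^k-1-\eta)\ \le\ W^k(t)-W^k(s)\ \le\ \max_{s\le r\le t}\sum_{r<j\le t}(S_j^k-1).\tag{2}$$

Lemma 2.1 gives $\mathbf E[e^{c\eta(S-1-\eta)}]\le1$, so $\mathbf P[W^k(t)>x]\le e^{-c\eta x}$. By (2) and Doob's inequality, over any stretch of $\lceil\eta^{-2}\rceil$ steps,

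$$\mathbf P[\max_tW^k(t)>x]\le Ce^{-c\eta x}.\tag{3}$$

Kingman's theorem [7] says that in stationarity, as $\eta\to0$, $\eta W^k$ converges in law to an exponential of mean $\mu$. By (3), all moments converge too.

The third tool produces a bounded function with prescribed correlations. It is the complex Riesz product familiar from lacunary series [11]. Let $\kappa=\mathbf E[(S-1)^+]>0$ and $\zeta(s)=\mathbf 1(s>1)-\mathbf P[S>1]$.

**Lemma 2.2.** *For $z\in\mathbb R^m$ with $\|z\|_2\le1$, let*

$$\Psi_z(\mathbf s)=\frac12+\frac14\operatorname{Im}\prod_k\big(1+\mathrm iz_k\zeta(s^k)\big).$$

*Then $0\le\Psi_z\le1$, and $\mathbf E[S^k\Psi_z(\mathbf S)]=\frac12+\frac\kappa4z_k$ for every $k$.*

*Proof.* The product has modulus at most $e^{\|z\|_2^2/2}<2$. Its factors are independent with mean 1, and $\mathbf E[S\zeta(S)]=\kappa$. ∎

### 2.3 Defining timetable policies

A timetable policy has parameters $\eta\in(0,1/2]$ and $\Delta>0$, and integer parameters $N$ and $F$.

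**Gate and slots.** Arrivals wait in order at a *gate*. Time is divided into *epochs*. Each epoch consists of at most $F$ slots of length $1+\eta$, followed by a pause. At the start of a slot we take the first job at the gate. If there is none, we sample a dummy job with fresh sizes. Serving a dummy means idling.

**Rule.** A *rule*, restarted in each epoch, gives the epoch's $j$th job planned slots $t_j^1,\dots,t_j^m$ satisfying

$$j\le t_j^1,\qquad t_j^k+\Delta\le t_j^{k+1},\qquad t_j^m+\Delta\le j+2N.\tag{4}$$

The rule uses only the epoch's first $j$ size vectors and private randomness. It may also decline a job. A timetable is *feasible* if

$$\sum_{j:\ s\le t_j^k\le t}S_j^k\le(1+\eta)(t-s)+\Delta\qquad\text{for all }k\text{ and }s\le t.\tag{5}$$

A job is *admitted* if it is not declined and adding it preserves (5). Otherwise it *fails*.

**Service.** Admitted job $j$ joins the FCFS queue of station $k$ at epoch time $(1+\eta)t_j^k$. By (5), it finishes there within time $\Delta$. By (4), it is then on time for the next station.

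**Pause.** The slots stop after job $F$ or the first failure. We wait time $3N$, which clears all admitted jobs. If a job failed, it then crosses the line alone. This ends the pause.

The gate ignores sizes. So epochs are i.i.d., and their timing is independent of the arrival times.

Let $D$ be the time from a job's arrival to the start of the slot after its own. A failed job has $T\le D$. An admitted job has

$$T\le D+(1+\eta)(t_j^m+\Delta-j)\le D+3N.\tag{6}$$

Our rules have the form $t_j^k=j+d_j^k+o_k$, with fixed offsets $o_k$ and integer *holds* $d_j^k\in[0,N]$. The *held work* for station $k$ is

$$H^k(t)=\sum_{1\le j\le t}S_j^k\,\mathbf 1(d_j^k>t-j).$$

For analysis, we run the rule through job $F+N$ regardless of failures, and give declined jobs hold 0. Feasibility follows whenever held work tracks the reference workload.

**Lemma 2.3.** *Suppose that for each $k$ there is a nondecreasing function $\psi^k$ with*

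$$|H^k(t)-W^k(t)-\psi^k(t)|\le(\Delta-2)/2\qquad(0\le t\le F+N).$$

*Then the timetable of every subset of the first $F$ jobs is feasible.*

*Proof.* For integers $1\le s\le t\le F+N$, the work with $j+d_j^k\in[s,t]$ equals $\sum_{j=s}^tS_j^k-H^k(t)+H^k(s-1)$. By the left side of (2) and the hypothesis, this is at most $(1+\eta)(t-s+1)+\Delta-2$. ∎

### 2.4 Bounding the delay at the gate

**Lemma 2.4.** *Let $0<\beta\le1/4$ and $16\le r\le8\theta_0N$. Suppose that an epoch has a failure with probability at most $e^{-r}$, and that*

$$\rho(1+\eta)\le1-3\beta,\qquad \beta F\ge12N,\qquad \log F+m\log\mathbf E[e^{\theta_0S}]\le\theta_0N.$$

*Then the policy has a steady state. In it, $D\le2(V+J+3)$ for variables $V,J\ge0$ with*

$$\mathbf P[V>x]\le e^{-\beta x},\qquad \mathbf E[e^{rJ/(16N)}]\le16e^r,\qquad \mathbf P[J>0]\le\frac{16N}{\beta F}.$$

*Proof.* Let an epoch have $\tau$ slots and a pause of length $P$. Then $P-3N\le\max_{j\le F}\sum_kS_j^k$, so $\mathbf E[e^{\theta_0P}]\le e^{4\theta_0N}$. Jensen's inequality gives $\mathbf E[P]\le4N$ and $\mathbf E[e^{\theta P}]\le e^{4\theta N}$ for $0\le\theta\le\theta_0$. Also $\mathbf E[\tau]\ge F/2$.

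The gate's queue length at epoch starts is a Markov chain. When it is large, its drift is at most $4N-3\beta F/2<0$. So a steady state exists.

Let a tagged job arrive at time 0, and let $n(s)$ count the other arrivals in $(-s,0]$. Write $P(I)$ for the pause time in an interval $I$. Define

$$V=\sup_{s\ge0}\big((1+\eta)n(s)-(1-\beta)s\big),\qquad J=\sup_{I\ni0}\big(P(I)-\beta|I|\big).$$

Let $-s$ be the start of the last dummy slot before time 0. At most $n(s)+2$ slots begin in $[-s,D)$. Therefore

$$s+D\le(1+\eta)(n(s)+2)+\beta(s+D)+J,$$

which gives the bound on $D$. Since $\rho(e^{\beta(1+\eta)}-1)\le\beta(1-\beta)$, the exponential supermartingale gives the bound on $V$.

Now put $\theta=r/(16N)$, so that $\theta N\ge1$ and $2\theta\le\theta_0$. Splitting on failure and using Cauchy–Schwarz,

$$\mathbf E[e^{\theta(P-\beta\tau)}]\le e^{-9\theta N}+e^{-r/2}e^{4\theta N}\le\tfrac12 .$$

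We have $J\le P_0+J^++J^-$, a sum of independent terms. Here $P_0$ is the pause of the epoch covering time 0, and

$$J^\pm=\sup_{n\ge1}\Big(P_n+\sum_{1\le i<n}(P_i-\beta\tau_i)\Big),$$

with the other epochs numbered forward for $J^+$ and backward for $J^-$. A geometric sum gives $\mathbf E[e^{\theta J^\pm}]\le2e^{4\theta N}$.

The covering epoch is length-biased, with density at most $(2F+P)/(F/2)\le4e^{\theta P}$. So $\mathbf E[e^{\theta P_0}]\le4e^{8\theta N}$. Multiplying the three bounds gives $16e^r$.

Finally, pauses occupy a fraction at most $8N/F$ of time. Applying the maximal ergodic inequality on each side of 0 bounds $\mathbf P[J>0]$. ∎

## 3. Achieving the optimal tails

**Theorem 3.1.** *Every nonnegative $X\in L^p$ with $\Gamma(X)\ge1/2$ is achievable by timetable policies.*

Fix such an $X$ and $\delta\in(0,1/10)$. We first design waits for a Gaussian model, then transfer them to real sizes, and then build the timetable. In this section, $O(\cdot)$ may depend on $X$, $p$, and $\delta$.

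### 3.1 Approach: wait at the maximum of a random walk

**Lemma 3.2.** *There are an integer $B$ and smooth functions $0\le u_1\le\dots\le u_B$ on $\mathbb R^B$, bounded and with bounded derivatives, such that for a standard Gaussian vector $G$,*

$$w_b:=\mathbf E[\partial_bu_b(G)]>0,\qquad \sum_bw_b^2=\tfrac14,\qquad \operatorname{exc}(u_B(G),X)<\delta.$$

*Proof.* Represent $X$ as a nondecreasing function of $|Z|$. Approximate that function closely in $L^p$ and add $\delta/2$. This gives a bounded, continuous, positive, nondecreasing $h$ with $\|h(|Z|)-X\|_p<\delta$ and $\mathbf E[|Z|h(|Z|)]>1/2$.

Let $M=\max_{1\le K\le B+1}\sum_{b\ge K}G_b$, let $K^*$ be the maximizer, and set

$$u_b(G)=h(M/\sqrt B)\,\mathbf 1(b\ge K^*).$$

As a function of $G_b$, this is nondecreasing and nonconstant. Hence $\mathbf E[G_bu_b(G)]>0$. By Donsker's theorem and the reflection principle, $M/\sqrt B$ converges in law to $|Z|$, and it is bounded in $L^2$. So as $B\to\infty$,

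$$\Big(\sum_b\mathbf E[G_bu_b]^2\Big)^{1/2}\ge\frac1{\sqrt B}\sum_b\mathbf E[G_bu_b]=\mathbf E\Big[\frac M{\sqrt B}\,h\Big(\frac M{\sqrt B}\Big)\Big]\longrightarrow\mathbf E[|Z|h(|Z|)].$$

For large $B$, the left side exceeds $1/2$ and $\operatorname{exc}(u_B(G),X)<\delta$.

Convolving all the $u_b$ with one narrow smooth kernel preserves their order and the strict inequalities. Gaussian integration by parts then gives $w_b=\mathbf E[G_bu_b]$. Finally, multiply all the $u_b$ by a constant less than 1 to make $\sum_bw_b^2=1/4$. ∎

### 3.2 Storing a prescribed vector of work

Split the line into $B$ consecutive blocks, with lengths $m_b$ satisfying $m_b/m\to4w_b^2$. Write $v_{(b)}$ for the restriction of $v\in\mathbb R^m$ to block $b$. Let $\mathcal V$ be the compact set of $v$ with

$$\max_k|v_k|\le m^{1/4},\qquad 1-\delta\le\frac{\|v_{(b)}\|_2}{\mu\sqrt{m_b}}\le1+\delta\quad\text{for all }b.$$

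**Lemma 3.3.** *For large $m$, there are constants $\alpha_k$ and functions $0\le U_1(v,\mathbf s)\le\dots\le U_m(v,\mathbf s)\le O(\sqrt m)$, continuous in $v$, such that for all $v\in\mathcal V$,*

$$\mathbf E[S^kU_k(v,\mathbf S)]=\alpha_k+v_k,\qquad \operatorname{exc}\Big(\frac{U_m(v,\mathbf S)}{\sigma\sqrt m},X\Big)\le C\delta .$$

*Proof.* Let $G_b^v=\sum_kv_k(S^k-1)/(\sigma\|v_{(b)}\|_2)$, summed over block $b$. The coefficients are $O(m^{-1/4})$. By Lyapunov's central limit theorem, $G^v$ converges in law to $G$ as $m\to\infty$, uniformly over $\mathcal V$.

For $k$ in block $b$, Taylor expansion in $S^k$ gives, uniformly,

$$\sigma\sqrt m\,\mathbf E[(S^k-1)u_b(G^v)]=v_k\frac{\sigma^2\sqrt m\,(w_b+o(1))}{\|v_{(b)}\|_2}=v_k\frac{\mu\sqrt{m_b}}{\|v_{(b)}\|_2}(1+o(1)).$$

Write this quantity as $v_k-e_k$. For large $m$ we have $|e_k|\le2\delta|v_k|$, so $\|e\|_2\le a:=3\delta\mu\sqrt m$. For $k$ in block $b$, define

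$$U_k=\sigma\sqrt m\Big(u_b(G^v)-\mathbf E[u_b(G^v)]+\mathbf E[u_b(G)]+\frac{b\delta}B\Big)+\frac{4a}\kappa\Psi_{e/a}(\mathbf S).$$

For large $m$, the two expectations differ by at most $\delta/(2B)$. So the $U_k$ are nonnegative and ordered. They are bounded by $O(\sqrt m)$ and continuous in $v$.

By Lemma 2.2, the last term contributes $e_k$ plus a constant to $\mathbf E[S^kU_k]$. This proves the identity. Finally, $U_m/(\sigma\sqrt m)$ is within $C\delta$ of $u_B(G^v)$, which proves the bound on the excess. ∎

### 3.3 Building the timetable

*Proof of Theorem 3.1.* Choose $R\ge1$, independent of $m$, with $U_m\le R\sqrt m$. Set

$$\eta=(1-\delta)\varepsilon,\quad \beta=\frac{\delta\varepsilon}3,\quad N=\Big\lceil\frac{R\sqrt m}\eta\Big\rceil,\quad F=\Big\lceil\frac m{\eta^2}\Big\rceil,\quad \Delta=\frac1{m\eta}.$$

In each epoch, start the reference workloads in stationarity and put $v_k(t)=\eta W^k(t)-\mu$. The rule declines job $j$ if $v(j-1)\notin\mathcal V$. Otherwise it uses

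$$d_j^k=\lfloor U_k(v(j-1),\mathbf S_j)/\eta\rfloor,\qquad o_k=(k-1)\Delta .$$

This satisfies (4).

**Jobs are rarely declined.** Fix a small $h>0$ and cover $[0,F+N]$ by $O(m/h)$ stretches of $\lceil h/\eta^2\rceil$ steps. On one stretch, the maximum of $v_k(t)^2$ is i.i.d. across $k$, and so is the minimum. By (3), their moments are bounded uniformly in $\eta$.

By (2), Doob's inequality, and Kingman's theorem, their means are within $O(\sqrt h)+o(1)$ of $\mu^2$ as $\eta\to0$. Choose $h$ to make this error less than $\delta\mu^2/2$. A fourth-moment bound then shows that the block conditions of $\mathcal V$ fail on the stretch with probability $O(m^{-2})$. By (3), so does the condition on $\max_k|v_k|$.

Thus, for small $\varepsilon$, we have $v(t)\in\mathcal V$ for all $t\le F+N$ with probability $1-O(1/m)$.

**Held work tracks the reference workload.** Fix $m$ and let $\varepsilon\to0$. Apply Lemma 2.1 with $g=\log^2(1/\eta)$ and a union bound. With probability tending to 1, the following hold uniformly up to time $F+N$:

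- $|W^k(t)-W^k(s)|=o(1/\eta)$ whenever $|t-s|\le N$.
- $H^k(t)$ is within $o(1/\eta)$ of the sum of the conditional means of its terms.

Only the last $N$ jobs contribute to $H^k(t)$, and for them $v(j-1)=v(t)+o(1)$. For each $\mathbf s$, the function $U_k(\cdot,\mathbf s)$ is uniformly continuous on $\mathcal V$. Also $\sum_{j=1}^t\mathbf 1(d>t-j)=\min(d,t)$ for integer $d\ge0$.

Suppose that $v$ stays in $\mathcal V$. Bound each hold above and below by its extremes over a small ball around $v(t)$. Dominated convergence then gives

$$H^k(t)=\mathbf E_{\mathbf S}\big[S^k\min\big(U_k(v(t),\mathbf S)/\eta,\ t\big)\big]+o(1/\eta),$$

where the expectation is over a fresh size vector only.

For $t\ge N$, the expectation equals $W^k(t)+(\alpha_k-\mu)/\eta$. For $t<N$, we may replace $v(t)$ by $v(0)$, and $W^k(t)-W^k(0)=o(1/\eta)$. In both cases $H^k(t)=W^k(t)+\psi^k(t)+o(1/\eta)$, where

$$\psi^k(t)=\mathbf E_{\mathbf S}\big[S^k\min\big(U_k(v(0),\mathbf S)/\eta,\ t\big)\big]-W^k(0).$$

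This is nondecreasing in $t$, so Lemma 2.3 applies. Hence the failure probability is eventually below $e^{-16}$.

**Response time.** The hypotheses of Lemma 2.4 eventually hold with $r=16$. It gives $\|V\|_p=O(1/\varepsilon)$ and

$$\|J\|_p\le\mathbf P[J>0]^{1/(2p)}\|J\|_{2p}=O\big(m^{-1/(4p)}\sqrt m/\varepsilon\big).$$

So $\varepsilon\|D\|_p/\sqrt m$ vanishes in the iterated limit. By (6), taking $U_m=0$ for declined jobs,

$$X_\pi\le\frac{\varepsilon D}{\sigma\sqrt m}+\frac{1+\eta}{1-\delta}\cdot\frac{U_m+1}{\sigma\sqrt m}.$$

A job's sizes are independent of the vector $v$ it finds. We may therefore apply Lemma 3.3 conditionally on $v$. Eventually $\operatorname{exc}(X_\pi,X)\le C\delta(1+\|X\|_p)$, and $\delta$ was arbitrary. ∎

## 4. Proof of optimality

**Theorem 4.1.** *Fix $R<\infty$ and $\delta>0$. Eventually, every online policy with $\|X_\pi\|_p\le R$ satisfies $\Gamma(X_\pi)\ge1/2-\delta$.*

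Together with Theorem 3.1, this gives the main result.

**Corollary 4.2.**

1. *A nonnegative $X\in L^p$ is achievable if and only if $\Gamma(X)\ge1/2$.*
2. *A constant $x$ is achievable if and only if $x\ge\sqrt{\pi/8}$.*
3. *As $\rho\to1$ and then $m\to\infty$,*
$$\inf_{\pi\text{ online}}\|T_\pi\|_p\sim\frac{\sigma\sqrt m}{2\|Z\|_q\,(1-\rho)}.$$

*Proof.* Part 1 follows from the two theorems and the inequality $\Gamma(X_\pi)\le\Gamma(X)+\|Z\|_q\operatorname{exc}(X_\pi,X)$. Part 2 uses $\mathbf E|Z|=\sqrt{2/\pi}$. For part 3, Hölder's inequality gives $\Gamma(X)\le\|X\|_p\|Z\|_q$. Equality holds for $X=|Z|^{q-1}/(2\mathbf E|Z|^q)$, which has $\Gamma(X)=1/2$. ∎

### 4.1 Lower bounding tool: station prices

As in drift methods for queueing networks [2], we use the fact that a stationary potential has zero mean drift. Our potential is the line's outstanding work, valued at prices that depend on the reference workloads.

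Choose a smooth function $\chi$, compactly supported in $(0,\infty)$, with $0\le\chi(y)\le1/y$ and $\chi(y)=1/y$ near $y=2\mu^2$. For $x\in\mathbb R^n$, put $y=\frac1n\sum_lx_l^2$ and

$$f_k(x)=(x_k^2-y)\chi(y),\qquad \mathcal L=\sum_l(\mu\,\partial_l^2-\partial_l),\qquad a_k=-\mathcal Lf_k .$$

Each $f_k$ is smooth, compactly supported, and even in every coordinate. Moreover,

$$f_k\ge-1,\qquad \sum_kf_k=0,\qquad \sum_ka_k=0.\tag{7}$$

**Lemma 4.3.** *Let the $x_l$ be i.i.d. exponentials of mean $\mu$. As $n\to\infty$, $\sigma^2\mathbf E[\partial_1f_1]\to2$ and $\sigma^2\|a_1\|_2\to2$.*

*Proof.* In every $L^r$ with $r<\infty$, we have $y\to2\mu^2$, $\mathcal Ly=\frac2n\sum_l(\mu-x_l)\to0$, and $\sum_l(\partial_ly)^2=4y/n\to0$. So all terms that involve a derivative of $y$ vanish in the limit. This leaves $\partial_1f_1\to x_1/\mu^2$ and $a_1\to(x_1-\mu)/\mu^2$ in $L^2$. Now use $\sigma^2=2\mu$. ∎

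### 4.2 The conservation law

*Proof of Theorem 4.1.* Fix $n$ so that both quantities in Lemma 4.3 are within $\delta/2$ of 2. Apply $f$ separately to $\lfloor m/n\rfloor$ groups of $n$ consecutive stations, and set $f_k=0$ at the remaining stations. Until the last step, $m$ is large and fixed, and $\varepsilon\to0$. All error terms are uniform over the policies in question.

Number the jobs by $j\in\mathbb Z$ in arrival order. Let $x(j)=\varepsilon W(j)$, where $W$ is the stationary reference workload with slack $\varepsilon$, driven by these jobs. Let $Q_k(j)$ be the total remaining station-$k$ work of all jobs in the line just after arrival $j$.

Let $T$ be job 0's response time, and let $\nu$ count the arrivals during its stay, including its own. If $\mathcal N(t)$ counts the later arrivals within time $t$, then

$$\nu\le(1+\delta)T+1+\sup_{t\ge0}\big(\mathcal N(t)-(1+\delta)t\big).\tag{8}$$

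The supremum has all moments bounded uniformly in $\rho$. So $\|\nu\|_p=O(1/\varepsilon)$ and $\mathbf E[Q_k(0)]\le\mathbf E[S_0^k\nu]<\infty$.

**Step 1: the work that must be stored.** Let $\tau$ be the time between arrivals 0 and 1, and let $I_k$ be station $k$'s idle time between them. Then $Q_k(1)-Q_k(0)=S_1^k-\tau+I_k$, so $\mathbf E[I_k]=\varepsilon/\rho$. By stationarity,

$$\mathbf E\big[f(x(1))\cdot(Q(1)-Q(0))\big]=\mathbf E\big[(f(x(0))-f(x(1)))\cdot Q(0)\big].\tag{9}$$

Write $x(1)=(x(0)+h)^+$, where $h_l=\varepsilon(S_1^l-1-\varepsilon)\ge-2\varepsilon$. Since $f$ is smooth and even in each coordinate, for $x\ge0$,

$$f((x+h)^+)-f(x+h)=O\big(\|h\|_2^2\big)\,\mathbf 1(\min_lx_l\le2\varepsilon).\tag{10}$$

The policy is online, so $\mathbf S_1$ is independent of $(x(0),Q(0))$. The right side of (9) is therefore $\varepsilon^2\mathbf E[a^\varepsilon(x(0))\cdot Q(0)]$, where

$$a^\varepsilon(x)=\varepsilon^{-2}\mathbf E\big[f(x)-f((x+h)^+)\big].$$

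By Taylor's theorem and (10), $a^\varepsilon$ is uniformly bounded, and $a^\varepsilon(x)=a(x)+O(\varepsilon)$ when $\min_lx_l>2\varepsilon$. Kingman's theorem then gives $a^\varepsilon(x(0))-a(x(0))\to0$ in probability.

On the left side of (9), the $\tau$ term cancels by (7). Also by (7), the idle terms contribute at least $-m\varepsilon/\rho$. The remaining term is

$$\mathbf E\big[(f(x(1))-f(x(0)))\cdot(\mathbf S_1-\mathbf 1)\big]=\varepsilon\sigma^2\sum_k\mathbf E[\partial_kf_k(x(0))]+O(\varepsilon^2).$$

Divide (9) by $\varepsilon$ and use Kingman's theorem and the choice of $n$. For large $m$, we get

$$\varepsilon\,\mathbf E[a^\varepsilon(x(0))\cdot Q(0)]\ge(1-\delta)m-o(1).\tag{11}$$

**Step 2: the work that one job can store.** Define

$$Y(a,\mathbf s)=\max_{1\le K\le m+1}\sum_{k\ge K}a_ks^k.$$

A job's vector of remaining work is a convex combination of two suffixes of its size vector. So its inner product with $a$ is at most $Y(a,\mathbf S)$. Summing over the jobs present and using stationarity,

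$$\mathbf E[a^\varepsilon(x(0))\cdot Q(0)]\le\sum_{i\ge0}\mathbf E[Y_i\,\mathbf 1(\nu>i)],\qquad Y_i=Y(a^\varepsilon(x(i)),\mathbf S_0).$$

Let $Y_*=Y(a(x(-1)),\mathbf S_0)$, whose two arguments are independent. Choose $r$ with $p(1-1/r)>1$. The norms $\|Y_i-Y_*\|_r$ are uniformly bounded. They tend to 0 uniformly over $i\le\varepsilon^{-3/2}$, because in that range (2) gives $x(i)-x(-1)\to0$ in probability.

By Markov's inequality, $\sum_i\mathbf P[\nu>i]^{1-1/r}=O(1/\varepsilon)$, and the terms with $i>\varepsilon^{-3/2}$ sum to $o(1/\varepsilon)$. By Hölder's inequality, replacing every $Y_i$ by $Y_*$ changes the sum by $o(1/\varepsilon)$. Combining this with (8) and (11),

$$(1-\delta)m\le(1+\delta)\,\sigma\sqrt m\;\mathbf E[Y_*X_\pi]+o(1).\tag{12}$$

**Step 3: the half-normal limit.** As $\varepsilon\to0$, $Y_*$ converges in law, with all moments, to $Y(a(x),\mathbf S)$. Here the $x_l$ are i.i.d. exponentials of mean $\mu$, independent of $\mathbf S$.

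The sums of $a_k(x)S^k$ over the groups are i.i.d. By (7), they have mean 0 and variance $n\sigma^2\|a_1\|_2^2$. Restricting $K$ to group boundaries changes $Y$ by $O(\max_kS^k)$, which is $O(\log m)$ in $L^q$.

By Donsker's theorem and the reflection principle, $Y/\sqrt m$ converges in law to $\sigma\|a_1\|_2|Z|$ as $m\to\infty$. Doob's and Rosenthal's inequalities bound its higher moments. So the quantile functions converge in $L^q$.

The quantile coupling maximizes $\mathbf E[Y_*X_\pi]$, and $\|X_\pi\|_p\le R$. Hence, eventually,

$$\sigma\,\mathbf E[Y_*X_\pi]\le\sqrt m\,\big((2+\delta)\Gamma(X_\pi)+\delta\big).$$

With (12), this gives $\Gamma(X_\pi)\ge1/2-C\delta$. Rescaling $\delta$ completes the proof. ∎

## 5. The square-root law at every load

The results of this section involve no limits.

**Theorem 5.1.** *For every $m\ge2$ and $\rho<1$, some timetable policy satisfies*

$$\mathbf P\Big[T>(C+x)\Big(m\log^5m+\frac{\sqrt m}{1-\rho}\Big)\Big]\le e^{-cx}\qquad(x\ge0).$$

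*If $1-\rho\le m^{-3}$, some timetable policy satisfies $\mathbf P[T>(C\sqrt m+x)/(1-\rho)]\le e^{-cx}$ for all $x\ge0$.*

**Theorem 5.2.** *For every $m\ge2$ and $\rho<1$, every policy, online or not, satisfies*

$$\|T\|_p\ge c_p\Big(m+\frac{\sqrt m}\varepsilon\Big),\qquad \mathbf E[T]\ge c\Big(m+\frac{\sqrt m}{\varepsilon\log(e/\varepsilon)}\Big),$$

*where $c_p>0$ depends only on $p$ and the law of $S$.*

So a line can run at load $1-1/\sqrt m$ with response times within a polylogarithmic factor of the total processing time.

### 5.1 Approach: correct the error at every scale

Holds of length $N$ leave a tracking error of roughly $\sqrt N$. We correct that error with shorter holds, applied to shorter blocks of stations, and repeat.

Let $K$ be a large constant, chosen last. Let $g\ge K\log(m/\varepsilon)$, and let $N$ be the least power of 16 with

$$N\ge K(\sqrt m/\varepsilon+mg^5).$$

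Set $\eta=\beta=\varepsilon/4$, $F=\lceil12N/\eta\rceil$, and $\Theta=(288Ag^2/\kappa)^2$. Let $N_\ell=N/16^\ell$, and let $L$ be the largest $\ell$ with $N_\ell\ge\Theta$. For large $K$, $0\le L\le g$. Put

$$b_\ell=Ag\sqrt{N_\ell},\qquad \Delta=18b_L+2=O(g^3).$$

**Levels.** Level $\ell$ splits the line into $\lceil m/n_\ell\rceil$ consecutive blocks of at most $n_\ell$ stations. Each job independently belongs to at most one level, choosing level $\ell$ with probability $\lambda_\ell$. The parameters are

$$n_0=m,\quad\lambda_0=\tfrac12;\qquad n_\ell=\lfloor N_\ell/\Theta\rfloor,\quad\lambda_\ell=\tfrac1{2g}\quad(1\le\ell\le L).$$

In each level-$\ell$ block, a level-$\ell$ job is either *held*, meaning $d_j^k=N_\ell$ throughout the block, or not. All other holds are 0.

**Offsets.** Set $o_1=0$. Let $o_{k+1}-o_k$ be $\Delta$ plus the sum of $N_\ell$ over the levels that have a block ending at $k$. Then (4) holds, because

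$$\sum_\ell\lceil m/n_\ell\rceil N_\ell+m\Delta\le\tfrac{16}{15}N+2m\Theta L+m\Delta\le2N.$$

**Residuals.** Fix a station $k$ and suppress it in the notation. Define

$$h_j^\ell=S_j^k\,\mathbf 1(j\text{ has level }\ell\text{ and is held at }k)-\frac{\lambda_\ell}2,\qquad H_\ell(t)=\sum_{t-N_\ell<j\le t}h_j^\ell,$$

$$R_0=W,\qquad R_{\ell+1}=R_\ell-H_\ell .$$

All of these, including $W$, are 0 at times $\le0$. The held work is $\sum_\ell\big(H_\ell(t)+\lambda_\ell\min(t,N_\ell)/2\big)$. So Lemma 2.3 applies as soon as $|R_{L+1}|\le9b_L$ at every station.

**The rule.** For job $j$ and a level-$\ell$ block, let

$$z_k=\frac{4R_\ell^k(j-1)}{\kappa\lambda_\ell N_\ell}$$

for $k$ in the block, and $z_k=0$ elsewhere. If $\|z\|_2>1$, call the block *saturated* and replace $z$ by 0. If job $j$ has level $\ell$, hold it in this block with probability $\Psi_z(\mathbf S_j)$.

Let $\mathcal F_j$ be the epoch's history through job $j$, and put $\xi_j^\ell=h_j^\ell-\mathbf E[h_j^\ell\mid\mathcal F_{j-1}]$. In the absence of saturation, Lemma 2.2 gives

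$$h_j^\ell=R_\ell(j-1)/N_\ell+\xi_j^\ell .\tag{13}$$

### 5.2 Bounding the residuals

Call an epoch *good* if the following hold up to time $F+N$, at all stations and for all levels $i,\ell$:

- (G1) Every sum of $\xi_j^i$ over at most $N_\ell$ consecutive indices has magnitude at most $A\sqrt{\lambda_igN_\ell}$.
- (G2) $|W(t)-W(s)|\le b_\ell$ whenever $|t-s|\le N_\ell$.
- (G3) $\|(W^1(t),\dots,W^m(t))\|_2\le\kappa N/8$.

**Lemma 5.3.** *A good epoch has no failure.*

*Proof.* We show by induction that no block saturates. This is clear for job 1. Suppose it holds for jobs $1,\dots,t$, so that (13) holds for all $j\le t$.

Let $\omega_\ell$ be the largest change of $R_\ell$ over at most $N_\ell$ steps, up to time $t$. By (13),

$$H_i(s)-H_i(s-1)=\frac{R_i(s-1)-R_i(s-1-N_i)}{N_i}+\xi_s^i-\xi_{s-N_i}^i .$$

Each bound in (G1) is at most $b_\ell$, and their sum over $i$ is at most $2b_\ell$. Since $R_\ell=W-\sum_{i<\ell}H_i$, conditions (G1) and (G2) give

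$$\omega_\ell\le5b_\ell+\sum_{i<\ell}\frac{N_\ell}{N_i}\,\omega_i .$$

Now $(N_\ell/N_i)b_i=4^{i-\ell}b_\ell$ and $5+8/3<8$. Induction on $\ell$ yields $\omega_\ell\le8b_\ell$. Using (13) again,

$$R_{\ell+1}(t)=\frac1{N_\ell}\sum_{s=t-N_\ell}^{t-1}\big(R_\ell(t)-R_\ell(s)\big)-\sum_{t-N_\ell<j\le t}\xi_j^\ell .$$

Hence $|R_{\ell+1}(t)|\le9b_\ell$. In particular, $|R_\ell(t)|\le36b_\ell$ for $1\le\ell\le L$. At these levels, job $t+1$ has

$$\|z\|_2\le\sqrt{n_\ell}\,\frac{144b_\ell}{\kappa\lambda_\ell N_\ell}=\sqrt{\frac{n_\ell\Theta}{N_\ell}}\le1 .$$

At level 0, (G3) gives $\|z\|_2\le1$. This completes the induction. So $|R_{L+1}|\le9b_L$ throughout, and Lemma 2.3 applies. ∎

**Lemma 5.4.** *For large $K$, an epoch is good with probability at least $1-e^{-c\min(g,\varepsilon N)}$, where $c$ does not depend on $K$.*

*Proof.* Lemma 2.1 bounds the probability of each violation of (G1) by $2e^{-g}$. With the same probability bound, it controls each sum of $S_j^k-1$ over at most $N_\ell$ consecutive indices by $A\sqrt{gN_\ell}$. By (3), each $W^k(t)$ is at most $Cg/\eta$ except with probability $e^{-g}$.

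When these bounds hold, (2) and $W\ge0$ imply, for $|t-s|\le N_\ell$,

$$|W(t)-W(s)|\le A\sqrt{gN_\ell}+\min(\eta N_\ell,\ Cg/\eta)\le C\sqrt{gN_\ell}\le b_\ell .$$

This is (G2). We used at most $Cmg^2FN$ events, which is at most $e^{g/2}$ for large $K$.

For (G3), cover $[0,F+N]$ by $O(\varepsilon N)$ stretches of $\lceil\eta^{-2}\rceil$ steps. On one stretch, let $E_k=c_1\eta\max_tW^k(t)$. These variables are independent. By (3), we can choose $c_1$ so that $\mathbf E[e^{E_k}]\le2$.

Put $y=c_1\eta\kappa N/16$. For large $K$, $y^2\ge3m$. We have $\mathbf P[\max_kE_k>y]\le2me^{-y}$. The inequalities $e^x\le1+xe^x$ and $x^2\le3e^{x/2}$, for $x\ge0$, give

$$\mathbf E\exp\Big(\frac{E_k^2\,\mathbf 1(E_k\le y)}{2y}\Big)\le1+\frac3y .$$

So, except with probability $3me^{-y}$, we have $\sum_kE_k^2\le6m+2y^2\le4y^2$. This implies (G3) on the stretch. The total over all stretches is at most $Cy^3e^{-y}\le e^{-c\varepsilon N}$. ∎

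*Proof of Theorem 5.1.* For large $K$, Lemmas 5.3 and 5.4 let us apply Lemma 2.4 with $r=c\min(g,\varepsilon N)$. Fix such a $K$. With (6), we get

$$\mathbf P[T>CN+x]\le\exp\big(-cx\min(\varepsilon,g/N)\big).$$

For the first claim, take $g=K\log(m/\varepsilon)$. Then $\min(\varepsilon,g/N)\ge1/N$. Treating $\varepsilon\ge m^{-2}$ and $\varepsilon<m^{-2}$ separately shows that $N\le C(m\log^5m+\sqrt m/\varepsilon)$.

For the second claim, take $g=K(\sqrt m+\log(m/\varepsilon))$. When $\varepsilon\le m^{-3}$, this gives $N\le C\sqrt m/\varepsilon$ and $g/N\ge c\varepsilon$. ∎

### 5.3 The lower bound

*Proof of Theorem 5.2.* Always $\mathbf E[T]\ge m$. So we may assume that $\mathbf E[T]<\infty$ and $\varepsilon\le c_0/\sqrt m$, for a small constant $c_0\le1/2$.

Call a job *young* while its age is below $u_0=\mathbf E[T]/\varepsilon^2$. Let $Q_k(t)$ be the remaining station-$k$ work of young jobs at time $t$. Over a window $(0,h]$,

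$$Q_k(h)-Q_k(0)=A_k-h+I_k-O_k .$$

Here $A_k$ is the arriving work, $I_k$ is the time not spent serving young jobs, and $O_k$ is the work that ceases to be young. We have $\mathbf E[O_k]\le h\,\mathbf E[S^k;T\ge u_0]\le\|S\|_2\,\varepsilon h$. By stationarity, $\mathbf E[I_k]=\varepsilon h+\mathbf E[O_k]$.

Pair the stations, and set $a_{2i-1}=-a_{2i}=\operatorname{sign}(A_{2i-1}-A_{2i})$. If $m$ is odd, set $a_m=0$. For $h\ge1$, comparing second and fourth moments gives $\mathbf E|A_1-A_2|\ge c\sqrt h$. Therefore

$$\mathbf E|a\cdot Q(h)|+\mathbf E|a\cdot Q(0)|\ge\lfloor m/2\rfloor\big(c\sqrt h-C\varepsilon h\big)\ge cm/\varepsilon,\tag{14}$$

where we take $h$ to be a small constant times $\varepsilon^{-2}$. For small $c_0$, we have $h\ge m$.

A job contributes at most $Y=\max_K|\sum_{k\ge K}a_kS^k|$ to $|a\cdot Q(t)|$. Condition on the arrival times. Over the paired stations, the terms $a_kS^k$ with odd $k$ are i.i.d., and so are those with even $k$. Their mean is 0 if the job arrives outside the window. If it is one of $n$ arrivals in the window, symmetry shows that their mean is $\mathbf E[|A_1-A_2|\mid n]/(2n)\le\sigma/\sqrt n$.

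So $Y$ is at most the sum of two centered random-walk maxima, plus $\sigma m/\sqrt n$ for a job in the window. Given that job's arrival time, $n-1$ is Poisson with mean $\rho h\ge m/2$. Doob's inequality and the Poisson lower tail give $\mathbf E[e^{cY/\sqrt m}]\le C$, whatever the arrival time. By Jensen's inequality, every event $\mathcal E$ then satisfies

$$\mathbf E[Y;\mathcal E]\le C\sqrt m\;\mathbf P[\mathcal E]\log(e/\mathbf P[\mathcal E]).$$

Apply this to $\mathcal E=\{T>u\}$ and integrate over ages $u$ by Campbell's formula. Then (14) yields

$$\int_0^{u_0}\mathbf P[T>u]\log\frac e{\mathbf P[T>u]}\,du\ \ge\ \frac{c\sqrt m}\varepsilon .$$

The bound $\mathbf P[T>u]\le\min(1,(\|T\|_p/u)^p)$ shows that the integral is at most $C_p\|T\|_p$. The bound $x\log(e/x)\le\varepsilon^2+2x\log(1/\varepsilon)$ shows that it is at most $\mathbf E[T](1+2\log(1/\varepsilon))$. ∎

## 6. Conclusion

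At one light-tailed station, knowing job sizes improves the asymptotic tail by a constant factor. In a long, heavily loaded line with i.i.d. sizes, it shrinks the whole response time scale by a factor of order $\sqrt m$. In the iterated limit, inequality (1) describes all the tails that online policies can achieve in the $L^p$ sense.

**Settings beyond the line.** We assumed one route, identical stations, and exactly known independent sizes. It is natural to ask what replaces (1) for general routes, correlated sizes, or noisy estimates.

**Sharper bounds.** The factor $\log^5m$ is unlikely to be tight. We also do not determine the $t\to\infty$ tail constant at fixed $m$ and $\rho$.

**Timetables in practice.** Our constants are large, and we make no claim about performance in short lines. A simpler policy that keeps the feedback boost of Section 1.5 but drops the slots and pauses would be worth testing.

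## Appendix A. Scheduling without downstream sizes

Call an online policy *local* if it does not observe $S_j^k$ until job $j$ reaches station $k$. Examples include running FCFS, Shortest Remaining Processing Time, or Boost at each station.

**Theorem A.1.** *For all $m\ge2$ and $\rho<1$, every local policy has $\|T\|_p\ge c_p\,m/(\varepsilon\log m)$. If $S$ is bounded, then $\mathbf E[T]\ge cm/\varepsilon$.*

*Proof.* We may assume that the quantity being bounded is finite. Let $V_k(t)$ and $n_k(t)$ be the work and the number of jobs at station $k$.

Let $G_k(i)$ be the total station-$k$ size of the first $i$ jobs to reach station $k$ after time 0. Each size is fresh when it is revealed, so the $G_k$ are independent random walks.

Take an integer $w$, put $h=w^2$, and let $\nu_k$ count the arrivals to station $k$ in $(0,h]$. Each station idles for mean time $\varepsilon h$ in this window. Conservation of work and of jobs gives

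$$\mathbf E|G_k(\nu_k)-h|\le2\mathbf E[V_k]+\varepsilon h,\qquad \mathbf E|\nu_k-\nu_{k+1}|\le2\mathbf E[n_k].$$

By the central limit theorem, there are constants $c_1>0$ and $w_0$ such that, for $w\ge w_0$, the event

$$G_k(h-w)>h+w,\qquad G_{k+1}(h)<h-w$$

has probability at least $c_1$. On this event, if $G_k(\nu_k)$ and $G_{k+1}(\nu_{k+1})$ are both within $w$ of $h$, then $\nu_k<h-w$ and $\nu_{k+1}>h$. So at least one of the three deviations exceeds $w$. Hence

$$c_1w\le2\,\mathbf E[V_k+V_{k+1}+n_k]+2\varepsilon w^2 .$$

Choose $w=\lfloor c_1/(4\varepsilon)\rfloor$. If this is below $w_0$, the theorem follows from $\mathbf E[T]\ge m$. Otherwise, sum over $k<m$ and apply Little's law, for jobs and for work, to get

$$\mathbf E\big[T\,(1+2\max_kS^k)\big]\ge cm/\varepsilon .$$

For bounded $S$, this is the second claim. The first follows from Hölder's inequality and $\|\max_kS^k\|_q\le C_p\log m$. ∎
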